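# The State Complexity of Probabilistic Policy Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic policy reuse, an agent follows a past policy with probability $\varphi$ and its own policy otherwise. Chevaleyre and Machado Pamponet showed that the resulting value $V(\varphi)$ can imitate any continuous function, using exponentially large decision processes. We determine how small these processes can be when discounted returns are confined to $[-R,R]$ and the discount factor may be chosen freely. For fixed $R>1$, imitating every 1-Lipschitz function $f:[0,1]\to[-1,1]$ within $\epsilon$ takes
$$\Big(\frac{\pi^2}{48}+o(1)\Big)\frac{1}{\epsilon^2\ln(1/\epsilon)}$$
states. It takes $\Theta(\epsilon^{-2})$ states when $R=1$, and $O(1/\epsilon)$ states suffice only when $R$ is exponential in $1/\epsilon$. We obtain the order for every $R\ge1$ and every Hölder exponent in $(0,1]$. For fixed $R$, deterministic processes achieve the same order.

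## 1 Introduction

A reinforcement learner that holds a policy from an earlier task must decide how much to rely on it. Probabilistic Policy Reuse (PPR) [2], in the constant-rate form of [1], reduces this decision to one number: the *transfer rate* $\varphi$ with which the old policy is consulted at each step. The difficulty of tuning this rate depends on the shapes that the value $V(\varphi)$ can take.

Chevaleyre and Machado Pamponet [1, Lemma 5 and Corollary 6] proved that no shape is excluded. Every Bernstein polynomial is the value function of a binary tree, so $V$ can be made close to any continuous function. Their tree has $2^{\Theta(1/\epsilon^2)}$ states for a worst-case Lipschitz target and accuracy $\epsilon$. A count of parameters suggests that about $1/\epsilon$ states might be enough.

In this paper, we find the true number. Consider targets $f:[0,1]\to[-1,1]$ that are $\alpha$-Hölder with constant 1, and processes whose discounted returns lie in $[-R,R]$, with any discount factor below 1. Put
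$$h=(2\epsilon)^{1/\alpha},\qquad L=\ln\Big(2+\frac{R-1}{\epsilon}\Big).\tag{1}$$
As $\epsilon\to0$, the worst-case number of states behaves as follows.

– It is $\Theta\big(1/(h^2L)+1/h\big)$, uniformly in $R\ge1$.

– It is $(1+o(1))\,\pi^2/(12h^2L)$ whenever $L\to\infty$ and $hL\to0$. This includes every fixed $R>1$.

– For fixed $R$, requiring the process to be deterministic, as in [1], costs at most a constant factor.

Thus, with bounded returns, the number of states is nearly the square of the number $1/h$ of parameters needed to describe the target. The lower bound comes from Zolotarev's extremal problem for rational functions. The upper bound comes from chains with discrete Gaussian laws, whose rewards are obtained by running the heat equation backwards.

Section 2 fixes notation and Section 3 reviews the known constructions. Section 4 states the approximation problem and the classical theorems we use. Sections 5 and 6 prove the upper and lower bounds, and Section 7 combines them.

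## 2 Preliminaries

We consider Markov Decision Processes (MDPs) with $n$ states, plus a terminal state that yields no reward and is not counted. The start distribution and the discount factor $0\le\gamma<1$ are part of the MDP. Rewards may be random and may depend on the next state.

An *instance* is an MDP with two stationary, possibly randomized, policies $\pi_0$ and $\pi_1$. Without a subscript, $\pi$ is the usual constant. At each step, independently, PPR follows $\pi_1$ with probability $\varphi$ and $\pi_0$ otherwise. Its expected discounted return $V(\varphi)$ is continuous on $[0,1]$.

An instance is *$R$-bounded* if its discounted return lies in $[-R,R]$ almost surely, whichever of the two policies is followed at each step. It is *deterministic* if its start state, transitions, rewards and policies are all deterministic. Our constructions have two actions, and $\pi_a$ always plays action $a$.

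For $0<\varphi<1$ we write $\varphi=\sigma(\theta)=1/(1+e^{-\theta})$. We will use $\sigma'(\theta)\le e^{-|\theta|}$ and
$$\int_{\mathbb R}\sigma'(\theta)^2\,d\theta=\int_0^1\varphi(1-\varphi)\,d\varphi=\frac16.\tag{2}$$

Throughout, $\alpha\in(0,1]$ is fixed, $\epsilon$ is sufficiently small, $h$ and $L$ are given by (1), and $\ell=\ln(1/\epsilon)$. Implied constants may depend on $\alpha$. The norm $\|\cdot\|$ is the supremum norm.

## 3 Constructions Based on Estimating the Transfer Rate

The tree of [1] observes $d$ actions, forms their empirical mean $\hat\varphi$, and pays a discounted return of $f(\hat\varphi)$. The error is $O(d^{-\alpha/2})$, so $d=O(h^{-2})$ suffices.

The same idea applies to any estimator of $\varphi$, and estimators with few states are well studied. Samaniego [3] gave a randomized $n$-state chain with a binomial stationary law and mean squared error $O(1/n)$. Leighton and Rivest [4] proved this order optimal, and derandomized the chain at a logarithmic cost. Berg, Ordentlich and Shayevitz [5] removed that cost. Table 1 lists what follows by applying $f$ to these estimators. The entries for [3] and [5] concern long-run averages.

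| Construction | States | Deterministic |
|---|---|---|
| Binary tree [1] | $2^{O(h^{-2})}$ | yes |
| Same tree, with equivalent nodes merged | $O(h^{-4})$ | yes |
| Binomial chain [3] | $O(h^{-2})$ | no |
| Chain of run-length tests [5] | $O(h^{-2})$ | yes |

**Table 1.** Sizes obtained by paying $f(\hat\varphi)$.

The lower bound of [4] does not apply to our problem. A value function is only an expectation, so an instance need not estimate $\varphi$ accurately. Indeed, we beat the order $h^{-2}$ for every fixed $R>1$.

Mossel and Peres [6] characterized the functions that finite automata simulate exactly from a coin of unknown bias, and asked for the smallest size of such an automaton. Our question is a worst-case, approximate version of theirs. They note that $n$ states give a rational function of degree at most $n$. This implies $n=\Omega(1/h)$, which is the best earlier lower bound known to us. In a related direction, Güntürk and Li [7] approximate Lipschitz functions at rate $d^{-1/2}$, away from the endpoints, by degree-$d$ polynomials with Bernstein coefficients $\pm1$.

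## 4 Realization of a Value Function as an Approximation Problem

**Definition 1.** *Let $\mathcal F_\alpha$ be the set of functions $f:[0,1]\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|^\alpha$. For $R\ge1$, let $N_R(\epsilon)$ be the least $n$ such that, for every $f\in\mathcal F_\alpha$, some $R$-bounded instance with at most $n$ states satisfies $\|V-f\|\le\epsilon$. Define $N^{\det}_R(\epsilon)$ in the same way with deterministic instances.*

We rely on two sharp results from approximation theory.

**Theorem 2 (Korneichuk [8]).** *Let $F$ have period $2a$ and satisfy $|F(x)-F(y)|\le(\lambda|x-y|)^\alpha$. For every integer $d\ge1$, there is a real trigonometric polynomial $g$, with frequencies $\pi j/a$ for $|j|<d$, such that $\|F-g\|\le\frac12(\lambda a/d)^\alpha$.*

**Theorem 3 (Zolotarev; see [9, Section 3]).** *For $0<a<b$ and every integer $m\ge1$, there are $z_1,\dots,z_m\in[a,b]$ such that*
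$$\max_{z\in[a,b]}\ \prod_{i=1}^m\frac{|z_i-z|}{z_i+z}\le2\exp\Big(-\frac{\pi^2m}{2\ln(4b/a)}\Big).$$

In the notation of [9], the optimal left side is the square root of the Zolotarev number of $[-b,-a]$ and $[a,b]$.

We also use Bernstein's inequality: a trigonometric polynomial $g$ with frequencies in $[-\omega,\omega]$ satisfies $\|g'\|\le\omega\|g\|$.

## 5 Gaussian Ladders: A Generic Construction

Our instances are assembled from *modules*. A module is a set of states with an entry state and several labelled exits. An exit is a transition that either enters another module or ends the episode with a reward.

Let $E=\{a,a+\Delta,\dots,b\}$ be a progression of integers, with *span* $n=b-a+1$. Positive weights $(w_k)_{k\in E}$ are *admissible with slope* $\kappa\ge1$ if $\ln w_k$ is concave in $k$ and $|\ln w_{k+\Delta}-\ln w_k|\le\kappa\Delta$. They define probability laws on $E$ by
$$\nu_\theta(k)\propto w_ke^{k\theta}.$$
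The following module, which we call a *ladder*, samples from $\nu_\theta$ without knowing $\theta$. It is a birth-and-death chain, as in [3]. Rounding the weights to powers of two and spacing out the exits makes it cheap to derandomize.

**Lemma 4.** *Let $w$ be admissible with slope $\kappa$, let $0<\beta<1$, and put $H=8n^2e^{2\kappa}$. There is a module with $n$ states and exits labelled by $E$ such that, for every $\varphi\in(0,1)$, the exit law is within $\beta$ of $\nu_\theta$ in total variation and the expected duration is $O(H^2/\beta)$.*

*The same exit law is produced by a deterministic module with $O(n\kappa+|E|\ln(n/\beta))$ states. Its expected duration is larger by a factor $O(1/(\varphi(1-\varphi)))$.*

*Proof.* Extend $\ln w_k$ linearly to all integers of $[a,b]$, and let $w'_k$ be the power of two in $(w_k/2,w_k]$. Consider first a chain $P$ without exits. At $k$, action 1 proposes $k'=k+1$ and action 0 proposes $k'=k-1$. A proposal inside $[a,b]$ is accepted with probability $\min(1,w'_{k'}/w'_k)$. In all other cases the chain stays at $k$. It is reversible with respect to $\mu_k=w'_ke^{k\theta}$.

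The concave function $\ln w_k+k\theta$ has a maximizer $k^*\in E$. Let $k<k^*$. Then $\mu_j\le2\mu_k$ for all $j\le k$. Also $\theta\ge-\kappa$, so both $\varphi$ and the acceptance probability are at least $e^{-\kappa}/2$. The mean passage time from $k$ to $k+1$ is therefore
$$\frac{\sum_{j\le k}\mu_j}{\mu_kP(k,k+1)}\le8ne^{2\kappa}.$$
The case $k>k^*$ is symmetric. Hence $k^*$ is reached from any state in mean time at most $H$.

We now add the exits. Put $\tau=\beta/(8H)$. For $k\in E$, round $\tau w_k/w'_k$ down to a dyadic number $\tau_k$, with relative error at most $\beta/4$ and $O(\ln(H/\beta))$ binary digits. Then $\tau/2\le\tau_k\le2\tau$. Put $\tau_k=0$ off $E$. At $k$, the module takes exit $k$ with probability $\tau_k$, and otherwise makes a step of $P$. Its expected duration is at most $2(H+1)/\tau$.

Fix $E'\subseteq E$, and let $y(k)$ be the probability of leaving through $E'$ when starting at $k$. An exit precedes the first visit to $k^*$ with probability at most $2\tau H$, so $|y(k)-y(k^*)|\le\beta/4$. Moreover,
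$$y(k)=\tau_k\mathbf 1_{E'}(k)+(1-\tau_k)(Py)(k).$$
Sum this identity against the invariant measure $\mu$. For the law $\nu'(k)\propto\mu_k\tau_k$, we get $\nu'(E')=\sum_k\nu'(k)(Py)(k)$. This is an average of values of $y$, so it is within $\beta/2$ of every $y(k)$. Finally, $\nu'\ge(1-\beta/4)\nu_\theta$, so these two laws are within $\beta/4$ of each other. The first claim follows, for any entry state.

A draw whose probability has $d$ binary digits can be made by comparing these digits with fair bits, which uses at most two bits on average. Von Neumann's method [10] extracts a fair bit from fresh actions, with three states and $1/(\varphi(1-\varphi))$ steps on average. The draw thus costs $O(d)$ states. Acceptance probabilities have $O(\kappa)$ digits and exit probabilities have $O(\kappa+\ln(n/\beta))$ digits, which gives the second claim. ∎

For the rest of this section, fix $0<\delta\le1/10$, on which implied constants may also depend. Assume
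$$1+16\epsilon\le R\le e^{1/h},\qquad\text{and put}\qquad L_0=\ln\frac{R-1}{8\epsilon}\ge\ln2.\tag{3}$$
All estimates are uniform in $R$ and in $f\in\mathcal F_\alpha$. We first imitate $f$ on one interval of values of $\theta$.

**Lemma 5.** *Let $J\subseteq[-9\ell/\alpha,9\ell/\alpha]$ be a closed interval of length $|J|\ge\delta$. Let $\lambda=\max_J\sigma'$ and $\Delta\in\{1,\lceil\ell\rceil\}$. There are a progression $E$ of step $\Delta$, weights admissible with slope $3+\max_J|\theta|$, and rewards $c_k\in[-R,R]$ such that*
$$\Big|\sum_{k\in E}\nu_\theta(k)c_k-f(\sigma(\theta))\Big|\le(1+\delta)^{-\alpha}\epsilon+o(\epsilon)\qquad(\theta\in J).$$
*The span of $E$ is at most*
$$(1+\delta)^3\,\frac{\pi^2|J|\lambda^2}{2h^2L_0}+O\Big(\frac{\Delta|J|\lambda}{h}+\ell^5\Big).\tag{4}$$

*Proof.* *Approximation.* Extend $f\circ\sigma$ from $J$ by reflection to a function $F$ of period $2|J|$. Then $|F(x)-F(y)|\le(\lambda|x-y|)^\alpha$. Apply Theorem 2 with $d=\lceil(1+\delta)\lambda|J|/h\rceil$. This gives $g$ with $\|F-g\|\le(1+\delta)^{-\alpha}\epsilon$ and frequencies bounded by
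$$\omega=\frac{\pi d}{|J|}\le\frac{(1+\delta)\pi\lambda}{h}+\frac{\pi}{|J|}.\tag{5}$$
Let $x$ maximize $|g'|$. Since $\|g''\|\le\omega\|g'\|$ and $\lambda/\omega\le h$,
$$\frac{\|g'\|}{2\omega}\le|g(x+1/\omega)-g(x)|\le2\epsilon+h^\alpha=4\epsilon.$$
Bernstein's inequality now gives $\|g^{(j)}\|\le8\epsilon\omega^j$ for all $j\ge1$.

*Rewards.* Put
$$v=\frac{\omega^2}{2L_0}+\Delta\omega+\Delta^2\ell^2,\qquad G=\sum_{j\ge0}\frac{(-1)^jg^{(2j)}}{(2v)^j\,j!}.$$
This is the classical inversion of Gaussian smoothing: $G$ is obtained from $g$ by multiplying the coefficient of $e^{i\xi\theta}$ by $e^{\xi^2/2v}$. The derivative bounds give
$$\|G\|\le1+\epsilon+8\epsilon\big(e^{\omega^2/2v}-1\big)\le1+8\epsilon\, e^{\omega^2/2v}\le R.\tag{6}$$
Take $w_k=e^{-k^2/2v}$ and $c_k=G(k/v)$. Put $s=\omega+\ell\sqrt v$, and let $E$ consist of the multiples of $\Delta$ within distance $s+\Delta$ of the interval $vJ$. Since $s+\Delta\le3v$, the slope is as claimed.

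*Accuracy.* Fix $\theta\in J$. For $k\in\Delta\mathbb Z$, put $p_k=\Delta(2\pi v)^{-1/2}e^{-(k-v\theta)^2/2v}$. On $E$, these numbers are proportional to $\nu_\theta(k)$. By Poisson summation,
$$\sum_{k\in\Delta\mathbb Z}p_ke^{i\xi k/v}=\sum_{j\in\mathbb Z}e^{i\xi_j\theta-\xi_j^2/2v},\qquad\xi_j=\xi+\frac{2\pi jv}{\Delta}.$$
If $|\xi|\le\omega\le v/\Delta$ and $j\ne0$, then $|\xi_j|\ge5|j|v/\Delta$, and so $(\xi_j^2-\xi^2)/2v\ge12j^2\ell^2$. The polynomial $g$ has fewer than $2d$ coefficients, each of modulus at most 2. Therefore
$$\sum_{k\in\Delta\mathbb Z}p_kG(k/v)=g(\theta)+O(de^{-12\ell^2}),\qquad\sum_{k\in\Delta\mathbb Z}p_k=1+O(e^{-12\ell^2}).$$
Comparison with the Gaussian integral gives
$$\sum_{k\in\Delta\mathbb Z\setminus E}p_k\le2e^{-s^2/2v}\le2e^{-\omega^2/2v-\ell^2/2}.$$
By (6), restricting either sum to $E$ changes it by $O(e^{-\ell^2/2})$. As $d=\epsilon^{-O(1)}$, we conclude that $\sum_{k\in E}\nu_\theta(k)c_k=g(\theta)+o(\epsilon)$.

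*Size.* The span is at most $v|J|+2s+2\Delta+1$. Since $2\ell\sqrt v\le\delta v|J|+\ell^2/\delta^2$, this is at most $(1+\delta)v|J|+2\omega+O(\ell^2)$. Substituting the value of $v$ and then (5) gives (4). ∎

It remains to send the agent to a suitable interval. For $i\in\mathbb Z$, define
$$t_i=\sinh(\delta i),\qquad\rho_i=\delta^2\cosh(\delta i),\qquad J_i=[t_i-\rho_i,\ t_{i+1}+\rho_{i+1}],$$
and let $\lambda_i=\max_{J_i}\sigma'$. We have
$$\delta\le|J_i|\le(1+3\delta)(t_{i+1}-t_i)\le2\delta(1+|t_i|).$$
Since $\sigma'(\theta)\le e^{-|\theta|}$, it follows that
$$\sum_{i\in\mathbb Z}(1+|t_i|)^2\lambda_i<\infty,\qquad S_\delta:=\sum_{i\in\mathbb Z}|J_i|\lambda_i^2\to\frac16\quad(\delta\to0).\tag{7}$$
The limit comes from (2), by dominated convergence for the step function equal to $\lambda_i^2$ on $[t_i,t_{i+1})$.

Let $i_0=O(\ln\ell)$ be the least integer with $t_{i_0}\ge4\ell/\alpha$. We use two kinds of ladders, all with accuracy $\beta=\epsilon^2/R$.

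– $\mathrm{Pay}_i$, for $-i_0\le i<i_0$, has the weights and exit rewards given by Lemma 5 on $J_i$.

– $\mathrm{Test}_i$, for $|i|\le i_0$, has $E=\{0,d_i\}$ with $d_i=\lceil2/(h\rho_i)\rceil$, and weights $w_k=e^{-kt_i}$. Exit 0 means *low* and exit $d_i$ means *high*.

The tests are of the type introduced by Hellman and Cover [11]. Routing between sub-machines by threshold tests also appears in [5].

**Algorithm 1** One episode of the instance

```
for i = −i₀, …, i₀ do
    run Test(i)
    if the answer is "low" then
        if i = −i₀ then end with reward f(0)
        else run Pay(i−1) and end with the reward of its exit
    end if
end for
end with reward f(1)
```

**Proposition 6.** *Under (3),*
$$N_R(\epsilon)\le(1+\delta)^3\,\frac{\pi^2S_\delta}{2h^2L_0}+O(1/h).$$
*If in addition $R=O(1)$, then $N^{\det}_R(\epsilon)=O(1/(h^2L_0))$. In both cases one can take $1/(1-\gamma)=(R/\epsilon)^{O(1)}$.*

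*Proof.* Let $0<\varphi<1$, and ignore discounting at first. If $|\theta-t_i|\ge\rho_i$, then $\mathrm{Test}_i$ reports the wrong side of $t_i$ with probability at most $e^{-2/h}+\beta\le2\beta$. Suppose that no such mistake occurs. Then $\mathrm{Pay}_i$ is entered only if $\theta\in J_i$. The reward $f(0)$ is paid only if $\theta<-t_{i_0}+\rho_{i_0}\le-2\ell/\alpha$, in which case $|f(\varphi)-f(0)|\le\epsilon^2$. The reward $f(1)$ is symmetric. The expected reward thus differs from $f(\varphi)$ by at most
$$(1+\delta)^{-\alpha}\epsilon+o(\epsilon)+O(i_0R\beta)=(1+\delta)^{-\alpha}\epsilon+o(\epsilon).\tag{8}$$

Every ladder has span $\epsilon^{-O(1)}$ and slope $O(\ell)$. By Lemma 4, the expected episode length is at most some $T=(R/\epsilon)^{O(1)}$ that does not depend on $\varphi$. Taking $1-\gamma=\epsilon^2/(RT)$ changes the value by at most $\epsilon^2$. Hence $|V-f|\le\epsilon$ on $(0,1)$, and on $[0,1]$ by continuity. At most one reward is paid per episode, so the instance is $R$-bounded.

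Take $\Delta=1$. The tests use $O(1/h)$ states in total, because $\sum_i1/\rho_i<\infty$. Summing (4) with the help of (7) gives the first bound.

Now let $R=O(1)$, so that $L_0=O(\ell)$. Take $\Delta=\lceil\ell\rceil$ and use deterministic ladders. If $\mathrm{Pay}_i$ has span $n_i$, it has at most $n_i/\Delta+1$ exits, and therefore $O(n_i(1+|t_i|)+\ell)$ states. Each test has $O((d_i+1)(1+|t_i|)+\ell)=O(1/h)$ states. By (4) and (7), the total is
$$O\Big(\frac1{h^2L_0}+\frac\ell h\Big)=O\Big(\frac1{h^2L_0}\Big).$$

The bound on the expected duration now carries a factor $1/(\varphi(1-\varphi))$. To remove it, begin the episode by reading $n_0=\lceil(\ell/\epsilon)^{1/\alpha}\rceil$ actions. If they all equal $a\in\{0,1\}$, end with reward $f(a)$. As soon as two of them differ, start Algorithm 1. This adds at most $2n_0=o(1/(h^2L_0))$ states. It increases (8) by at most
$$(1-\varphi)^{n_0}\varphi^\alpha+\varphi^{n_0}(1-\varphi)^\alpha\le2n_0^{-\alpha}=o(\epsilon).$$
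Algorithm 1 is started with probability at most $2n_0\varphi(1-\varphi)$. The expected length is thus $\epsilon^{-O(1)}$ uniformly in $\varphi$, and we choose $\gamma$ as before. ∎

## 6 Oscillations of the Value Function

We now turn to arbitrary instances. The first lemma is a discounted form of the representation that Leighton and Rivest [4] derive from the Markov chain tree theorem.

**Lemma 7.** *For an $R$-bounded instance with $n$ states, $R-V(\sigma(\theta))=A(\theta)/D(\theta)$, where $A$ and $D\ne0$ are polynomials in $e^\theta$ of degree at most $n$ with nonnegative coefficients.*

*Proof.* Let $P$ and $r$ be the transition matrix and mean reward vector of PPR on the $n$ states, and let $\mu$ be the start distribution. Then
$$V(\varphi)\det(I-\gamma P)=\det\begin{pmatrix}I-\gamma P&r\\-\mu^{\top}&0\end{pmatrix}.$$
For $u\in\{0,1\}^n$, consider the policy that follows $\pi_{u_s}$ in state $s$. Let $P_u$ be its transition matrix and $V_u\le R$ its value. Put $D_u=\det(I-\gamma P_u)$, which is positive because $\gamma P_u$ has spectral radius below 1.

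In both determinants above, each of the first $n$ rows is a mixture, with weights $1-\varphi$ and $\varphi$, of the corresponding rows for $\pi_0$ and $\pi_1$. Expanding by multilinearity and dividing by $(1-\varphi)^n$ gives
$$R-V(\sigma(\theta))=\frac{\sum_uD_u(R-V_u)e^{|u|\theta}}{\sum_uD_ue^{|u|\theta}},$$
where $|u|$ is the number of ones in $u$. ∎

The logarithm of such a polynomial is convex in $\theta$, and its derivative stays in $[0,n]$. We show next that each stretch of oscillation uses up a definite part of this range. The proof tests the oscillation against a product of the kind used by Newman [12]. Square-root bounds of a related shape are classical for the real zeros of polynomials with bounded coefficients [13].

**Lemma 8.** *Let $A=\sum_ka_ke^{k\theta}$ and $B=\sum_kb_ke^{k\theta}$ be finite sums with nonnegative coefficients, not all zero, and let $\Lambda=\ln(A+B)$. Let $m\ge1$, $\eta,\rho>0$ and $0<\zeta\le1$. Suppose that the points $\theta_j=\theta_0+j\eta$, for $0\le j\le m$, lie in $[x+\rho,y-\rho]$ and satisfy*
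$$(-1)^j(A-B)(\theta_j)\ge\zeta\,(A+B)(\theta_j).$$
*Then, with $K=\ln(4/\zeta)$,*
$$\Lambda'(y)-\Lambda'(x)\ge\frac{\pi^2m}{2\eta K}-\frac{\ln4}{\eta}-\frac{2K}{\rho}.$$

*Proof.* Put $k_-=\Lambda'(x)-K/\rho$ and $k_+=\Lambda'(y)+K/\rho$. By convexity, $\Lambda(\theta_j+\rho)\le\Lambda(\theta_j)+\rho\Lambda'(y)$. Hence
$$\sum_{k>k_+}(a_k+b_k)e^{k\theta_j}\le e^{-\rho k_++\Lambda(\theta_j+\rho)}\le\frac\zeta4\,(A+B)(\theta_j).$$
The same bound holds for the terms with $k<k_-$. Let $\tilde A$ and $\tilde B$ keep only the terms with $k_-\le k\le k_+$. Then
$$(-1)^j(\tilde A-\tilde B)(\theta_j)\ge\frac\zeta2\,(\tilde A+\tilde B)(\theta_j)>0.\tag{9}$$

Apply Theorem 3 to the interval $[e^{\eta k_-},e^{\eta k_+}]$, and put $Q(z)=\prod_i(z_i+z)=\sum_{j=0}^mq_jz^j$. All the $q_j$ are positive. On that interval $|Q(-z)|\le Z\,Q(z)$, where
$$Z=2\exp\Big(-\frac{\pi^2m}{2(\eta(k_+-k_-)+\ln4)}\Big).$$
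Consequently,
$$\begin{aligned}\sum_jq_j(-1)^j(\tilde A-\tilde B)(\theta_j)&=\sum_{k_-\le k\le k_+}(a_k-b_k)e^{k\theta_0}Q(-e^{k\eta})\\&\le Z\sum_{k_-\le k\le k_+}(a_k+b_k)e^{k\theta_0}Q(e^{k\eta})\\&=Z\sum_jq_j(\tilde A+\tilde B)(\theta_j).\end{aligned}$$
Comparison with (9) gives $\zeta/2\le Z$. This says that $\eta(k_+-k_-)+\ln4\ge\pi^2m/(2K)$, which is the claim. ∎

We apply the lemma to a zigzag that is slightly too tall to be ignored at accuracy $\epsilon$.

**Proposition 9.** *Fix $0<\delta\le1/10$. For all sufficiently small $\epsilon$, there is $f\in\mathcal F_\alpha$ with the following property. For every $R\ge1$, every $R$-bounded instance with $n$ states and $\|V-f\|\le\epsilon$ satisfies*
$$n\ge\frac{\pi^2S'_\delta}{2h^2(L+C_\delta)}-C_\delta\Big(\frac1h+L\Big)\qquad\text{and}\qquad n\ge\frac1{C_\delta h}.$$
*The positive constants $C_\delta$ and $S'_\delta$ depend only on $\delta$ and $\alpha$, and $S'_\delta\to1/6$ as $\delta\to0$.*

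*Proof.* For each integer $|i|\le\delta^{-2}$, let $\lambda_i$ now denote the minimum of $\sigma'$ on the block $[i\delta,(i+1)\delta]$. Define
$$\eta_i=\frac{(1+\delta)h}{\lambda_i},\qquad m_i=\Big\lfloor\frac{\delta-2\delta^2}{\eta_i}\Big\rfloor,\qquad\theta_{ij}=i\delta+\delta^2+j\eta_i\quad(0\le j\le m_i).$$
The rates $\sigma(\theta_{ij})$ within a block are at least $(1+\delta)h$ apart. For small $\epsilon$, so are rates from different blocks. Let $X$ be the set of these rates with $j$ odd, and put
$$f(\varphi)=1-\min\{\operatorname{dist}(\varphi,X),\,(1+\delta)h\}^\alpha.$$
Then $f\in\mathcal F_\alpha$. With $\epsilon_1=(1+\delta)^\alpha\epsilon$, it equals 1 at the odd points and $1-2\epsilon_1$ at the even points.

Let $b=R-1+\epsilon_1$ and $\epsilon_2=\epsilon_1-\epsilon$. If $\|V-f\|\le\epsilon$, then $R-V\ge b+\epsilon_2$ at the even points and $0\le R-V\le b-\epsilon_2$ at the odd points. Take $A$ and $D$ from Lemma 7, and let $B=bD$. The hypothesis of Lemma 8 holds on every block, with
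$$\rho=\delta^2,\qquad\zeta=\frac{\epsilon_2}{2b+\epsilon_2},\qquad K=\ln\frac4\zeta=L+O_\delta(1).$$
Therefore
$$\Lambda'((i+1)\delta)-\Lambda'(i\delta)\ge\frac{\pi^2}{2h^2K}\cdot\frac{1-2\delta}{(1+\delta)^2}\,\delta\lambda_i^2-O_\delta\Big(\frac1h+L\Big).\tag{10}$$
Since $0\le\Lambda'\le n$, the left sides add up to at most $n$. This proves the first bound, with
$$S'_\delta=\frac{1-2\delta}{(1+\delta)^2}\sum_{|i|\le\delta^{-2}}\delta\lambda_i^2.$$
By (2), this quantity tends to $1/6$.

Finally, $A-B$ is a polynomial of degree at most $n$ in $e^\theta$. It changes sign at least $\sum_im_i=\Omega_\delta(1/h)$ times, which proves the second bound. ∎

This argument places no restriction on the discount factor, the number of actions or the length of the episodes.

## 7 The Optimal Number of States

**Theorem 10.** *Fix $\alpha\in(0,1]$, let $h$ and $L$ be given by (1), and let $\epsilon\to0$.*

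*(i) Uniformly in $R\ge1$,*
$$N_R(\epsilon)=\Theta\Big(\frac1{h^2L}+\frac1h\Big).$$

*(ii) If $R=R(\epsilon)$ is such that $L\to\infty$ and $hL\to0$, then*
$$N_R(\epsilon)=(1+o(1))\,\frac{\pi^2}{12\,h^2L}.$$

*(iii) For every fixed $R\ge1$, $N^{\det}_R(\epsilon)=\Theta(1/(h^2L))$.*

*For fixed $R$, the upper bounds are attained with $1/(1-\gamma)$ polynomial in $1/\epsilon$.*

*Proof.* Under the hypotheses of (ii), condition (3) eventually holds. Moreover $L_0/L\to1$ and $1/h+L=o(1/(h^2L))$. Propositions 6 and 9 then place every limit point of $h^2L\,N_R(\epsilon)$ between $\pi^2S'_\delta/2$ and $(1+\delta)^3\pi^2S_\delta/2$. Letting $\delta\to0$ proves (ii).

For the remaining claims, take $\delta=1/10$. If $L\ge1/h$, the second bound of Proposition 9 gives the lower bound in (i). If $L<1/h$, the first bound gives $1/(h^2L)=O(n+1/h)$ and the second gives $1/h=O(n)$, with the same conclusion. The lower bound in (iii) follows because $N_R^{\det}\ge N_R$.

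For the upper bounds, put
$$\epsilon'=\epsilon/17,\qquad h'=(2\epsilon')^{1/\alpha},\qquad R'=\min\{(1+16\epsilon')R,\ e^{1/h'}\}.$$
These parameters satisfy (3), and the corresponding $L_0$ is at least $\min(L,1/h)$. Apply Proposition 6 to them, and divide all rewards by $1+16\epsilon'$. The resulting instance is $R$-bounded and has error at most $17\epsilon'=\epsilon$. Its size and discount factor are as claimed. ∎

For $\alpha=1$ we have $h=2\epsilon$, which gives the statements of the abstract.

Bernstein polynomials correspond to the choice $D=(1+e^\theta)^d$, which the binomial chain of [3] realizes with $d+1$ states. This choice cannot reach the optimal constant, even with the best rewards.

**Corollary 11.** *Fix $R>1$. Suppose that every $f\in\mathcal F_\alpha$ is within $\epsilon$ of a polynomial $\sum_{k=0}^dc_k\binom dk\varphi^k(1-\varphi)^{d-k}$ with all $|c_k|\le R$. Then, as $\epsilon\to0$,*
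$$d\ge(1-o(1))\,\frac{\pi^2}{8h^2L}=\Big(\frac32-o(1)\Big)N_R(\epsilon).$$

*Proof.* The proof of Proposition 9 applies with this polynomial in place of $V$ and with $D=(1+e^\theta)^d$. The ratio $(A+B)/D$ lies in $[R-1,4R]$, so $\Lambda=d\ln(1+e^\theta)+O(1)$. By convexity, $\Lambda'(\delta)$ is at most the difference quotient of $\Lambda$ on $[\delta,\delta+\delta^2]$, and $\Lambda'(0)$ is at least its difference quotient on $[-\delta^2,0]$. As $\sigma'\le1/4$, this gives
$$\Lambda'(\delta)-\Lambda'(0)\le\frac{d(\delta+2\delta^2)}4+O_\delta(1).$$
Compare this with (10) for $i=0$, and let $\epsilon\to0$ and then $\delta\to0$. The result follows because $\lambda_0\to1/4$. ∎

## 8 Conclusion

We have determined the size at which the universality result of [1] holds for Hölder targets. When returns are bounded by a fixed $R>1$, the exponential tree can be replaced by $(1+o(1))\,\pi^2/(12h^2\ln(1/\epsilon))$ states, and no smaller leading constant is possible. Enlarging the range of the returns helps only through its logarithm.

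Two questions remain open. We know the order for deterministic instances, but not the leading constant. Also, our lower bound holds for every discount factor, while our constructions take $\gamma$ close to 1. The optimal size for a prescribed $\gamma$, with rewards rescaled as in the tree of [1], may be larger.
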